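\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Localization length and a sharp threshold for weakly coupled Cauchy random band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study real symmetric band matrices of width $b$ with independent Cauchy entries, of scale $U_0$ inside the band and $W/\pi$ on the diagonal. We work near the band center, in the limit $b\to\infty$, $bU_0/W\to0$. We prove that the localization length $\xi$, defined by the decay of the Green function, has a sharp threshold in the parameter $\lambda=16\,bU_0\ln^2b/(\pi^3W)$. If $\lambda$ stays below a constant less than one, then $\xi=(1+o(1))\,b/\kappa$, where $\kappa>0$ solves $\lambda\sinh\kappa=\kappa$. If $\lambda\ge1$, then $\xi/b\to\infty$. Below the threshold this disproves and replaces the $\sigma$ model formula $\xi=2\pi b^4U_0^2/W^2$.
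\end{abstract}

\maketitle

Random band matrices are a standard model for the growth of the localization length with the number of coupled channels. For band width $b$ and entries of finite variance, the non-linear $\sigma$ model gives a length of order $b^2$ \cite{fm}. Shepelyansky added a strongly fluctuating diagonal to describe two interacting particles \cite{shep}. The length is then $b$ times the number of levels, among $b$ consecutive sites, that fall within the Breit-Wigner width \cite{bw}. Much of this picture is now rigorous. After work initiated by Schenker \cite{schenker}, Drogin \cite{drogin} proved localization on the scale $b^2$ for block band matrices with regular entries of finite fourth moment. Matching delocalization results are given in Ref.~\cite{deloc}. Yin \cite{yin} determined the length for the Gaussian block Anderson model at every coupling, up to factors $b^{\epsilon}$.

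None of these results covers Cauchy entries. For this case Frahm \cite{frahm} found that the averaged local density of states is a L\'evy distribution of width $\alpha=16b^2U_0^2/W$. From a gradient expansion of a $\sigma$ model he obtained
\begin{equation}\label{frahm}
\xi=b\,\gamma,\qquad \gamma=2\pi b^3U_0^2/W^2,\qquad\text{for }1\ll\gamma\ll b .
\end{equation}
Earlier numerical data, for a box distribution on the diagonal, suggested $\xi\propto b\sqrt\gamma$ \cite{moriond}. Rigorous work on heavy tails includes the extreme eigenvectors of band matrices \cite{bgp}, and localization and mobility edges for full L\'evy matrices \cite{bg,abl}. In the physical theory of full matrices the Cauchy tail is the marginal case \cite{cb,marginal}. We know of no previous rigorous asymptotics for $\xi$ in Frahm's model. In this work we obtain them, with the exact constant, up to a threshold which we show to be sharp.

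Our proof uses Lloyd's average over Cauchy disorder \cite{lloyd}, a subharmonicity bound in the spirit of Herman \cite{herman}, and the site-by-site iteration of Aizenman and Molchanov \cite{am}. The role of $(\im G_{jj})^{1/2}$ comes from Bordenave and Guionnet \cite{bg}. The closest analogue of our threshold is the large connectivity limit on trees \cite{aat,tree}, where the back reaction of a resonant site on its neighbor also fixes the constant. The new steps are a mixed moment of order slightly larger than one, which gives a sharp recursion in spite of the loops of the band, and a converse inequality for the typical Green function at arbitrary distance.

The model is the real symmetric $N\times N$ matrix $H_{kl}=\eta_k\delta_{kl}+U_{kl}$, where $U_{kl}=0$ unless $0<|k-l|\le b$. We abbreviate this condition by $k\sim l$. The entries are independent up to symmetry and have the density $a/[\pi(a^2+x^2)]$, with $a=W/\pi$ for $\eta_k$ and $a=U_0>0$ for $U_{kl}$. For $G(z)=(H-z)^{-1}$ and $\im z\ge0$, the localization length is defined by
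\begin{equation}\label{xi}
\xi^{-1}(z)=-\lim_{N\to\infty}N^{-1}\ln|G_{1N}(z)| .
\end{equation}
We show below that this limit exists almost surely and is not random. Put
\begin{equation}\label{lambda}
\lambda=\frac{16}{\pi^3}\,\frac{bU_0}{W}\,\ln^2 b,\qquad h(\kappa)=\frac{\sinh\kappa}{\kappa}.
\end{equation}
For $0<\lambda<1$ let $\kappa(\lambda)$ be the positive solution of $\lambda h(\kappa)=1$.

\begin{theorem}
Let $b\to\infty$, and let $U_0$, $W$ and the real energy $E$ depend on $b$ in any way such that $bU_0/W\to0$ and $E/W\to0$.

(i) If $\limsup\lambda<1$, then
\begin{equation}\label{main}
\xi(E)=(1+o(1))\,\frac{b}{\kappa(\lambda)} .
\end{equation}
The upper bound in \eqref{main} holds uniformly over all real $E$.

(ii) If $\liminf\lambda\ge1$, then $\xi(E)/b\to\infty$.
\end{theorem}

In terms of Frahm's parameter, $\lambda=(\gamma/\gamma_c)^{1/2}$ with $\gamma_c=\pi^7b/(128\ln^4b)$. Thus $\xi=O(b)$, and \eqref{frahm} fails, whenever $1\ll\gamma\le(1-\epsilon)\gamma_c$. For example, if $U_0/W=b^{-a}$ with $1<a<3/2$, then \eqref{frahm} predicts $2\pi b^{4-2a}$, whereas
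\[
\xi=(1+o(1))\,\frac{b}{(a-1)\ln b}.
\]
Part (ii) shows that the threshold is exact. It does not give the order of $\xi$ beyond the threshold.

From now on we measure energies in units of $W/\pi$. Then $\eta_k$ is a standard Cauchy variable and $U_{kl}$ has width $u=\pi U_0/W$. We put $g=bu$. The constants $C,c>0$ may depend on the fixed parameters $\delta,\theta,\lambda_0$ introduced below. Unless indicated, they do not depend on anything else. All $o(1)$ terms are deterministic and uniform in $N$ and in the sites, and $\simeq$ means that the ratio is $1+o(1)$.

We start by moving the energy off the real axis. A subscript on $\xi$ indicates the value of $u$.

\begin{lemma}\label{l1}
The limit \eqref{xi} exists almost surely, is nonnegative, and equals $-\lim N^{-1}\E\ln|G_{1N}|$. For real $E$ and $\epsilon>0$,
\begin{gather}
|\xi^{-1}(E+i\epsilon)-\xi^{-1}(E)|\le2\epsilon,\label{lip}\\
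\xi_u^{-1}(E)\le\xi^{-1}_{(1+\epsilon)u}\bigl((1+\epsilon)E+i\epsilon\bigr).\label{mono}
\end{gather}
\end{lemma}

\begin{proof}
Write $G_{1N}=\pm P_N/\Delta_N$ as a minor divided by the determinant. Both are nonzero polynomials, of degree at most two in each $U_{kl}$ and at most one in each $\eta_k$. For a standard Cauchy variable $\tau$ and $a\in\mathbb C$,
\begin{equation}\label{pot}
\E\ln|\tau-a|=\max_\pm\ln|\pm i-a|\ge\ln\max(1,|a|).
\end{equation}
Hence a polynomial $P$ of degree at most two satisfies $\E\ln|P(\tau)|\ge\ln|c'|-\ln2$ for each of its coefficients $c'$. Apply this successively to the couplings across the cut between $N$ and $N+1$ in a matrix of size $N+M$. As polynomials in these couplings, $\Delta_{N+M}$ has the product of the two determinants as its constant term, and $P_{N+M}$ has the product of the two minors, up to sign, as the coefficient of $U_{N,N+1}$. So $\E\ln|P_N|$ and $\E\ln|\Delta_N|$ are superadditive up to a constant $C(b,u)$. They grow at most linearly by Hadamard's inequality, and therefore converge after division by $N$.

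The centered fourth moment of $\ln|\tau-a|$ is bounded uniformly in $a$. Revealing the entries one at a time, Burkholder's inequality bounds the centered fourth moment of $\ln|G_{1N}|$ by $C(Nb)^2$. The Borel-Cantelli lemma gives almost sure convergence.

The middle expression in \eqref{pot} is $1$-Lipschitz in $a$. Changing $E$ to $E+i\epsilon$ in one diagonal entry therefore changes each of $\E\ln|P_N|$ and $\E\ln|\Delta_N|$ by at most $\epsilon$. This gives \eqref{lip}. Nonnegativity follows from $\|G(E+i\epsilon)\|\le1/\epsilon$ and \eqref{lip}.

Finally, $(1+\epsilon)H$ has the law of $H'+\epsilon\,\mathrm{diag}(\tau_j)$, where $H'$ is the model with coupling $(1+\epsilon)u$ and the $\tau_j$ are independent standard Cauchy variables. Replace the $\tau_j$ by $-i$ one at a time. By \eqref{pot}, the mean logarithm of the minor cannot increase. That of the determinant is unchanged, because by the Schur complement formula its zero in $\tau_j$ lies in the closed upper half plane. This gives \eqref{mono}.
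\end{proof}

We next average over a single row. Let $z=E+ie^{-T}$ with $T\ge1$, and allow $H$ to be restricted to any finite set of sites. Write $G_k$ for the $k$-th column of $G$, and put
\[
Y_k=\|G_k\|_2,\qquad Z_k=Y_k^2/|G_{kk}|,\qquad \zeta_k=T^{-1}\ln\max(1,Z_k).
\]
The Ward identity $\im G_{kk}=e^{-T}Y_k^2$ gives $Z_k\le e^T$, so that $\zeta_k\in[0,1]$. A superscript $(j)$ means that site $j$ is removed; the $j$-th row and column of $G^{(j)}$ are set to zero. We write $\E_j$ for the average over row $j$ of $H$. Put
\[
X=\sum_{k\sim j}U_{jk}G^{(j)}_k,\qquad A=(1+\|X\|^2)^{1/2},\qquad
\Sigma=\sum_{k\sim j}U_{jk}X(k),\qquad w=z+\Sigma .
\]
These quantities do not involve $\eta_j$. Block inversion gives
\begin{gather}
G_{jj}=\frac1{\eta_j-w},\qquad G_j=G_{jj}(e_j-X),\qquad Y_j=|G_{jj}|A,\qquad \im w=e^{-T}A^2,\label{schur}\\
G_k=G_k^{(j)}+G_{jk}\,G_j/G_{jj}.\label{rank}
\end{gather}
Integration over $\eta_j$ shows that $\E|G_{jj}|^{1/2}\le C$ and $\E\im G_{jj}\le1$. In particular $\E Y_j^2\le e^T$.

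\begin{lemma}\label{l2}
(a) Let $f:[0,1]\to[0,2]$ be continuous and put $\Phi(a)=\int_{\min(a,1)}^1f$. The average of $|G_{jj}|f(\zeta_j)$ over $\eta_j$ is
\begin{equation}\label{J}
J=\frac{2T}{\pi}\,\frac{\Phi(2T^{-1}\ln A)}{1+(\re w)^2}+O\bigl(\min(1,e^TA^{-2})\bigr).
\end{equation}
(b) For fixed vectors $v_k$, not all zero,
\begin{equation}\label{vec}
\E\Bigl\|\sum_kU_{jk}v_k\Bigr\|^{\pm1/2}\le C\Bigl(u\sum_k\|v_k\|\Bigr)^{\pm1/2}.
\end{equation}
(c) For fixed $c_k\in\mathbb C$, let $R$ be the modulus of the sum $\sum_kU_{jk}c_k$ with its largest term omitted. Then $\E R^{3/2}\le C(u\sum_k|c_k|)^{3/2}$.
\end{lemma}

\begin{proof}
(a) Put $r=|\eta_j-w|$ and $y=\im w$. The region $r\ge1$ contributes at most $2\min(1,1/y)$. If $y\ge1$, there is nothing else and the main term vanishes. Let $y<1$. In the region $r<1$ we replace the Cauchy density by its value at $\re w$. This costs $O(1)$, since the density is Lipschitz. We then replace $d\eta_j/r=dr/\sqrt{r^2-y^2}$ by $dr/r$ on each of the two branches, again at a cost $O(1)$. As $Z_j=A^2/r$, we have $\int_y^1f(\zeta_j)\,dr/r=T\Phi(2T^{-1}\ln A)$.

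(b) We use a Gaussian representation, as is done for stable vectors in Ref.~\cite{bg}. Take the real scalar product of the sum with an independent standard Gaussian vector. Given the $U_{jk}$, it is normal, and its standard deviation is the norm of the sum. Given the Gaussian vector, it is Cauchy of width $u\sum\|v_k\||\chi_k|$, where each $\chi_k$ is standard normal. Compute its absolute moments of order $\pm1/2$ in both ways. For $+1/2$ apply Jensen's inequality to the expectation. For $-1/2$ apply it to the sum with weights $\|v_k\|$.

(c) Put $a_k=|U_{jk}c_k|$ and normalize $u\sum|c_k|=1$, so that $\sum_k\PP(a_k>t)\le1/t$. Let $k^*$ be the index of the largest $a_k$. The average of $R^{3/2}$ over the signs of the $U_{jk}$ is at most
\[
\Bigl(\sum_{k\ne k^*}a_k^2\Bigr)^{3/4}\le1+\sum_k\min(1,a_k^2)+\sum_{k\ne l}(a_ka_l)^{3/4}\,\mathbf 1_{\{a_k,a_l>1\}} .
\]
The right side has bounded mean, by the tail bound and independence.
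\end{proof}

The constant in \eqref{lambda} comes from the positivity preserving operator
\[
(\mathcal Mf)(\zeta)=\int_0^\zeta\Phi(a)\,da=\int_0^1\min(\zeta,\zeta')f(\zeta')\,d\zeta' .
\]
With $f_0(\zeta)=\sin(\pi\zeta/2)$ and $\lambda_T=16gT^2/\pi^4$, we have
\begin{equation}\label{eig}
\mathcal Mf_0=\frac4{\pi^2}f_0,\qquad \mathcal M1\le\zeta\le f_0,\qquad
\frac{2uT^2}{\pi^2}\cdot\frac4{\pi^2}=\frac{\lambda_T}{2b}.
\end{equation}
Note that $\lambda_T=\lambda$ for $T=\ln b$.

We now bound $\xi$ from above. Let $p_n$ be the $n$-step distribution of the random walk with steps uniform on $\{\pm1,\dots,\pm b\}$. Fix $0<\delta\le1/8$ and define
\[
s=1+\delta,\qquad Q_{oj}=|G_{oj}|^s\,Y_j^{-\delta},\qquad \mu_+=(1+7\delta)\lambda_T .
\]

\begin{proposition}\label{p1}
There is $T_0(\delta)$ such that, for $T\ge T_0(\delta)$, all $E,b,u$, and every finite set of sites containing $o$ and $j$,
\begin{equation}\label{walk}
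\E Q_{oj}\le CT\sum_{n\ge0}\mu_+^n\,p_n(j-o).
\end{equation}
\end{proposition}

\begin{proof}
Take $f=f_0+\delta$. Since $Q_{oo}\le|G_{oo}|$ and $J\le CT$, we have $\E[Q_{oo}f(\zeta_o)]\le CT$. We claim that for $j\ne o$
\begin{equation}\label{step}
\E_j\bigl[Q_{oj}f(\zeta_j)\bigr]\le\frac{\mu_+}{2b}\sum_{k\sim j}Q^{(j)}_{ok}f(\zeta^{(j)}_k).
\end{equation}
As $f\ge\delta$, \eqref{walk} then follows by induction on the number of sites.

Fix $H^{(j)}$, and omit the superscript on all quantities indexed by $k\sim j$. By \eqref{schur}, the left side of \eqref{step} is $\E_j[|X(o)|^sA^{-\delta}J]$. Separating the largest term of $X(o)=\sum_kU_{jk}G_{ok}$ gives
\begin{equation}\label{split}
|X(o)|^s\le(1+\delta)\sum_k|U_{jk}G_{ok}|^s+CR^s .
\end{equation}
For the last term use H\"older's inequality with exponents $3/(2s)$ and $1/(1-2s/3)$. Since $\delta/(1-2s/3)\le1/2$ and $A\ge\|X\|$, parts (b) and (c) of Lemma \ref{l2} give
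\begin{equation}\label{rem}
\E_j[R^sA^{-\delta}J]\le CT\Bigl(u\sum_k|G_{ok}|\Bigr)^s\Bigl(u\sum_kY_k\Bigr)^{-\delta}\le CTu\sum_kQ_{ok}.
\end{equation}
The second inequality is Jensen's, with weights $Y_k$.

For the $k$-th term of \eqref{split}, fix the other couplings and put $\tau=U_{jk}Y_k$. The density of $\tau$ is at most $uY_k/(\pi\tau^2)$. The average of $|U_{jk}G_{ok}|^sA^{-\delta}J$ over $\tau$ is thus at most
\begin{equation}\label{tauint}
\frac u\pi\,Q_{ok}\int_{\mathbb R}\frac{d\tau}{|\tau|}\Bigl(\frac{|\tau|}{A}\Bigr)^{\delta}J .
\end{equation}
As $\tau$ varies, $X$ moves along a line at unit speed. Hence $A^2\ge1+(\tau-\tau_0)^2$ for some real $\tau_0$. The region $|\tau|\le2$ contributes $O(T)$ to the integral. So does the region $|\tau-\tau_0|\le|\tau|/2$, because there $\frac23|\tau_0|\le|\tau|\le2|\tau_0|$ and $|\tau-\tau_0|^{-\delta}$ is locally integrable.

In the remaining region $A\ge|\tau|/2\ge1$, so $(|\tau|/A)^\delta\le1+\delta$. The error term of \eqref{J} contributes $O(T)$. The main term vanishes unless $\im w<1$, and $\Phi$ is nonincreasing. The main term is therefore at most
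\[
\frac{2T}\pi\,\Phi\bigl(2T^{-1}\ln(|\tau|/2)\bigr)\min(1,|w|^{-2}).
\]
Put $\tau_1=2e^{T\zeta_k/2}$. The integral of this expression against $d\tau/|\tau|$ over $2\le|\tau|\le\tau_1$ is at most $(2T^2/\pi)\mathcal Mf(\zeta_k)$. For $|\tau|>\tau_1$, note that $w$ is a quadratic polynomial in $\tau$ whose leading coefficient has modulus $1/Z_k$. Factoring it gives $\int\min(1,|w|^{-2})\,d\tau\le CZ_k^{1/2}\le C\tau_1$. So this range contributes $O(T)$.

Combining \eqref{split}--\eqref{tauint}, we obtain
\[
\E_j\bigl[Q_{oj}f(\zeta_j)\bigr]\le\sum_{k\sim j}Q_{ok}\Bigl[(1+\delta)^2\,\frac{2uT^2}{\pi^2}\,\mathcal Mf(\zeta_k)+CuT\Bigr].
\]
By \eqref{eig}, $\mathcal Mf\le(4/\pi^2+\delta)f$. For large $T$ we also have $CuT\le\delta f\lambda_T/(2b)$. Since $(1+\delta)^2(1+\pi^2\delta/4)+\delta\le1+7\delta$, \eqref{step} follows.
\end{proof}

The generating function of one step, $h_b(\kappa)=b^{-1}\sum_{i=1}^b\cosh(\kappa i/b)$, satisfies
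\[
h(\kappa)\le h_b(\kappa)\le(1+b^{-1})\,h\bigl((1+b^{-1})\kappa\bigr),\qquad p_n(x)\le h_b(\kappa)^ne^{-\kappa x/b}.
\]
The function $\ln h$ is convex and vanishes at zero, so $h(\vartheta\kappa)\le h(\kappa)^\vartheta$ for $0<\vartheta<1$. Suppose that $\limsup\lambda<1$. Take $T=\ln b+\ln\ln b$, so that $\lambda_T\simeq\lambda$, and fix $\vartheta<1$. For small fixed $\delta$ and large $b$ we then have $\mu_+h_b(\vartheta\kappa(\lambda))<1$. Since $Y_N\le e^T$, \eqref{walk} bounds $\E|G_{1N}|^s$ by $e^{-\vartheta\kappa(\lambda)N/b}$ times a factor independent of $N$. Jensen's inequality and \eqref{lip} give
\begin{equation}\label{upper}
\frac b{\xi(E)}\ge\frac{\vartheta\,\kappa(\lambda)}{1+\delta}-\frac2{\ln b}\qquad\text{for all real }E .
\end{equation}
As $\kappa(\lambda)$ is bounded away from zero, letting $\delta\to0$ and $\vartheta\to1$ proves the upper bound in \eqref{main}.

The lower bound on $\xi$ requires control of typical amplitudes, for which moment bounds are not sufficient. From now on the sites are $1,\dots,N$, and
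\begin{equation}\label{stand}
b\to\infty,\qquad g\to0,\qquad E\to0,\qquad 1\le T\le\theta\ln b,
\end{equation}
with fixed $0<\theta<1$. Put $\nu=(1-\theta)/10$.

We first estimate the self-energy. Define
\[
D_j=u\sum_{k\sim j}|G^{(j)}_{kk}|^{1/2},\qquad
\Omega_j=u^{2(1-\nu)}\sum_{k,l\sim j,\ k\ne l}|G^{(j)}_{kl}|^{1-\nu}.
\]
For the diagonal part of $\Sigma$ apply \eqref{vec} with $v_k=|G^{(j)}_{kk}|^{1/2}e_k$. For the off-diagonal part use the subadditivity of $t^{1-\nu}$. This gives
\begin{equation}\label{sig}
\E_j|\Sigma|^{1/4}\le C\bigl(D_j^{1/2}+\Omega_j^{1/(4-4\nu)}\bigr).
\end{equation}
The same bound holds if one coupling $U_{jk}$ is set to zero. We have $\E D_j\le Cg$. Since $\sum_{k,l\sim j}\E|G^{(j)}_{kl}|^2\le2be^T$ and $u\le1/b$, Jensen's inequality gives $\E\Omega_j\le Cb^{2\nu-5\nu(1-\nu)}$. Consequently
\begin{equation}\label{sig2}
\E\Omega_j\le Cb^{-2\nu},\qquad \E|\Sigma|^{1/4}\le C(g^{1/2}+b^{-\nu/2}),\qquad \E|G_{jj}|^{\pm1/4}\le C .
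\end{equation}

Next consider the wave emitted at the left end and its local mass,
\[
\psi_k=G_{1k},\qquad m_x=u\sum_{|k-x|\le b}|\psi_k| .
\]

\begin{lemma}\label{l3}
Assume \eqref{stand}. If $j\ne1$, $b+2\le x\le N-b$ and $1\le n\le b-|x-y|$, then
\begin{equation}\label{rough}
\E\bigl(|\psi_j|/m_j\bigr)^{\pm1/8}\le C,\qquad \E\bigl(un\,m_x/m_y\bigr)^{1/8}\le C .
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi_j=-G_{jj}X(1)$, and \eqref{vec} gives $\E(|X(1)|/m_j^{(j)})^{\pm1/2}\le C$. By \eqref{rank} and the Cauchy-Schwarz inequality,
\[
\frac{m_j}{|\psi_j|}\le\frac{m_j^{(j)}}{|G_{jj}||X(1)|}+u\sqrt{2b+1}\,A .
\]
The first term has a bounded moment of order $1/8$, by \eqref{sig2} and Cauchy-Schwarz. So does the second, by \eqref{vec} and $\E\,u\sum_{k\sim j}Y^{(j)}_k\le2ge^{T/2}\le2\sqrt b$.

For the opposite bound, note that for $k\sim j$ the ratio $\psi_k/G_{jj}$ is an affine function of $\eta_j$ with slope $\psi_k^{(j)}$. Multiply these functions by phases that make the slopes nonnegative, and add them. This gives $m_j/|G_{jj}|\ge m_j^{(j)}|\eta_j-a|$ for some $a\in\mathbb C$ independent of $\eta_j$. Hence $|\psi_j|/m_j\le|X(1)|/(m_j^{(j)}|\eta_j-a|)$, and we integrate first over $\eta_j$.

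Finally, for $1\le i\le n$ the sites $x\pm i$ are within distance $b$ of $y$, and $m_{x-i}+m_{x+i}\ge m_x$. Therefore
\[
m_y\ge u\,m_x\sum_{i=1}^n\min_\pm\frac{|\psi_{x\pm i}|}{m_{x\pm i}} .
\]
The second bound in \eqref{rough} now follows from the first and the convexity of $t^{-1/8}$.
\end{proof}

The first bound gives $\E\ln|\psi_j|=\E\ln m_j+O(1)$. Since $m_{j+1}\ge u|\psi_j|$, it also gives $\E\ln|\psi_{j+1}|\ge\E\ln|\psi_j|+\ln u-C$. Moreover $\E\ln|\psi_1|\ge-C$ by \eqref{sig2}. End segments whose length is independent of $N$ thus cost a bounded amount, and telescoping yields
\begin{equation}\label{tele}
\E\ln(m_x/m_{x+d})\le\Lambda\ \text{ for all $x$ outside such segments}\quad\Longrightarrow\quad\xi^{-1}(z)\le\Lambda/d .
\end{equation}
Taking $n=\lceil b/\ln(1/g)\rceil$ and $d=b-n$ in \eqref{rough}, we find
\begin{equation}\label{crude}
b/\xi(z)\le(1+o(1))\ln(1/g).
\end{equation}
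This suffices for very small $g$. Otherwise we need a converse of \eqref{step}.

\begin{proposition}\label{p2}
Assume \eqref{stand}, $T\to\infty$, $\ln(1/g)\le\ln^2T$, and $\lambda_T\le\lambda_0$ for a fixed $\lambda_0<1$. Then $b/\xi(z)\le(1+o(1))\,\kappa(\lambda_T)$.
\end{proposition}

\begin{proof}
We introduce a weight $F$ that selects samples in which $m$ decays too fast across a long window. We show that the converse of \eqref{step} holds in the presence of this weight, and deduce that $\E F$ is small.

Fix $0<\delta\le\nu/4$ with $(1+7\delta)\lambda_0<1$. We have $Y_j\le\sum_kQ_{kj}$, and $p_n\le1/(2b)$ for $n\ge1$. Proposition \ref{p1} therefore gives
\begin{equation}\label{apriori}
\E Y_j\le\sum_k\E Q_{kj}\le CT,\qquad \E Q_{jk}\le CT/b\quad(k\ne j).
\end{equation}
These bounds also hold with a site removed. Note that $g\le C/T^2$. Put
\[
L=T^{1/4},\qquad K=\lceil T^{1/2}\rceil,\qquad B=\exp(T^{3/4}),\qquad \mu=(1-3\delta)\lambda_T .
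\]
Each of $T$, $B$ and $1/g$ is $b^{o(1)}$.

\emph{Step 1: the window and the weight.} Define $\kappa_1>0$ by $\mu h_b(\kappa_1)=1$. Since $h\le h_b\le\cosh$, we have $c\le\kappa_1\le\kappa(\mu)\le C\ln^2T$. The probability distribution $\mu p_1(i)e^{\kappa_1i/b}$ has mean
\[
b(\ln h_b)'(\kappa_1)\ge b\,\kappa_1^{-1}\ln h(\kappa_1)\ge2cb .
\]
A sum of $K$ such steps is at most $Kb$, so it is at least $cKb$ with probability at least $c$. By the pigeonhole principle there is an integer $d\in[cKb,Kb]$ with
\begin{equation}\label{tilt}
\mu^K\sum_{|i-d|\le b/8}p_K(i)\ge\frac{c\,\beta_0}K,\qquad \beta_0=e^{-\kappa_1(d/b+1)} .
\end{equation}
Put $\beta=\beta_0e^{-2L}$. Then $1/\beta=B^{o(1)}$.

Let $x$ be at distance at least $5Kb$ from both ends, and let $I=[x-3Kb,x+3Kb]$. Define $F=e^{-\Xi}$ with $\Xi=\Xi_1+\Xi_2+\Xi_3$ and
\[
\Xi_1=u\sum_{k\in I}Y_k,\qquad \Xi_2=\frac{u\sum_{k\in I}|\psi_k|}{B\,m_x},\qquad \Xi_3=\frac{m_{x+d}}{\beta\,m_x}.
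\]
With $f_\delta=(f_0-\delta)_+$ and $\omega(r)=\min(r,1/r)$, put
\[
r_k=\frac{|\psi_k|}{m_xY_k},\qquad q_k=Y_k\,f_\delta(\zeta_k)\,\omega(r_k),\qquad \Theta_k=\E[Fq_k].
\]
Note that $r\simeq r'$ implies $\omega(r)\simeq\omega(r')$. In Steps 2--4 we prove that, whenever $[j-b,j+b]\subset I$,
\begin{equation}\label{super}
\Theta_j\ge\frac\mu{2b}\sum_{k\sim j}\Theta_k-\frac{CT}B .
\end{equation}
We pass through the quantities
\[
\tilde r=\frac{|\psi_j|}{m_x^{(j)}Y_j}=\frac{|X(1)|}{m_x^{(j)}A},\qquad
\tilde q=Y_jf_\delta(\zeta_j)\,\omega(\tilde r),\qquad
\hat q_k=Y_k^{(j)}f_{\delta/2}(\zeta_k^{(j)})\,\omega(r_k^{(j)}).
\]

We also need a criterion for the removal of $j$ to be harmless. Put $V=u\sum_{k\in I}|G_{kj}|/|G_{jj}|$. By \eqref{rank},
\[
u\sum_{k\in I}|Y_k-Y_k^{(j)}|\le VY_j,\qquad u\sum_{k\in I}|\psi_k-\psi_k^{(j)}|= V|\psi_j| .
\]
Suppose that
\begin{equation}\label{stab}
VY_j\le b^{-\nu},\qquad V|\psi_j|\le b^{-\nu}\max(m_x,m_x^{(j)}),\qquad \min(\Xi,\Xi^{(j)})\le T .
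\end{equation}
Then $m_x\simeq m_x^{(j)}$ and $|\Xi-\Xi^{(j)}|\le Cb^{-\nu}(T+1/\beta)$. Hence $F\simeq F^{(j)}$.

\emph{Step 2: removing $j$ from the weight.} Suppose that $\sum_{k\in I}|G_{kj}|\le b^\nu Y_j$, $\tilde r\le B$ and $\Xi^{(j)}\le T$. Then $VY_j\le ub^\nu Z_j\le b^{-9\nu}$ and $V|\psi_j|\le Bb^{-9\nu}m_x^{(j)}$. So \eqref{stab} holds, and $Fq_j\ge(1-o(1))F^{(j)}\tilde q$.

We bound the contribution to $\E[F^{(j)}\tilde q]$ from the failure of these three conditions. By H\"older's inequality and \eqref{apriori}, failure of the first contributes at most
\[
b^{-\nu s}\,\E\Bigl[Y_j^{-\delta}\Bigl(\sum_{k\in I}|G_{kj}|\Bigr)^s\Bigr]\le CT\,b^{-\nu}|I|^\delta\le b^{-\nu/2}.
\]
If the second or third fails, then $F^{(j)}\tilde q\le Y_j/B$. Thus
\begin{equation}\label{s2}
\Theta_j\ge(1-o(1))\,\E[F^{(j)}\tilde q]-CT/B .
\end{equation}

\emph{Step 3: one large coupling.} Fix $H^{(j)}$ with $\Xi^{(j)}\le T$ and $\Omega_j\le b^{-\nu}$. Up to \eqref{onek}, we omit the superscript $(j)$ on $m_x$ and on quantities indexed by $k,l\sim j$. We have
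\[
u\sum_{k\sim j}Y_k\le T,\qquad u\sum_{k\sim j}|\psi_k|\le TBm_x,\qquad D_j\le(2gT)^{1/2}\le CT^{-1/2}.
\]
Take $k\sim j$ with $r_k\ge1/B$. Let $X'$ and $\Sigma'$ be the values of $X$ and $\Sigma$ at $U_{jk}=0$. Let $\mathcal B_k$ be the event
\[
\max_{l\ne k}|U_{jl}|Y_l\le B,\quad\|X'\|\le B,\quad|X'(1)|\le B^2m_x,\quad|X'(k)|\le|G_{kk}|^{1/2},\quad|\Sigma'|\le T^{-1/2}.
\]
It is independent of $U_{jk}$ and $\eta_j$. It has probability $1-o(1)$, by the Cauchy tail bound, \eqref{vec} and \eqref{sig}. For the fourth condition we use
\[
u\sum_{l\sim j}|G_{kl}|\le u(2bZ_k)^{1/2}|G_{kk}|^{1/2}\le2b^{-5\nu}|G_{kk}|^{1/2}.
\]

Put $\tau=U_{jk}Y_k$ and $\mathcal A_k=\mathcal B_k\cap\{B^4\le|\tau|\le Z_k^{1/2}/B\}$. These events are disjoint, because on $\mathcal A_k$ only the index $l=k$ satisfies $|U_{jl}|Y_l>B$. On $\mathcal A_k$ we have $A\simeq|\tau|$. We also have $|U_{jk}\psi_k|=|\tau|r_km_x\ge B^3m_x$, so that $|X(1)|\simeq|\tau|r_km_x$ and $\tilde r\simeq r_k$. Finally,
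\[
|\Sigma|\le\tau^2/Z_k+2|\tau|Z_k^{-1/2}+|\Sigma'|=o(1).
\]
Now $\tilde r$ does not involve $\eta_j$, so the average of $\tilde q$ over $\eta_j$ is $A\omega(\tilde r)J$, with $f=f_\delta$ in \eqref{J}. On $\mathcal A_k$ it is at least
\[
(1-o(1))\,|\tau|\,\omega(r_k)\,\frac{2T}\pi\bigl(\Phi(a)-o(1)\bigr)_+,\qquad a=2T^{-1}\ln|\tau| .
\]
Here $a$ ranges over the possibly empty interval $[8T^{-1/4},\,\zeta_k-2T^{-1/4}]$. On this range the density of $\tau$ is $(1-o(1))uY_k/(\pi\tau^2)$, since $uY_k\le T$. Integrating over both signs of $\tau$ gives
\begin{equation}\label{onek}
\E_j[\tilde q;\mathcal A_k]\ge(1-o(1))\frac{2uT^2}{\pi^2}\,Y_k\,\omega(r_k)\bigl(\mathcal Mf_\delta(\zeta_k)-o(1)\bigr)_+
\ge\Bigl(1-\frac{5\delta}2\Bigr)\frac{\lambda_T}{2b}\,\hat q_k .
\end{equation}
The last inequality uses $\mathcal Mf_\delta\ge(4/\pi^2-\delta)f_0$, which follows from \eqref{eig}, and $\pi^2/4<5/2$.

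We sum \eqref{onek} over $k$, multiply by $F^{(j)}$, and average. The excluded cases are negligible. If $r_k^{(j)}<1/B$ or $\Xi^{(j)}>T$, then $F^{(j)}\hat q_k\le Y_k^{(j)}/B$. The event $\Omega_j>b^{-\nu}$ has probability at most $Cb^{-\nu}$ by \eqref{sig2}. On it we use the deterministic bound
\begin{equation}\label{det}
\frac F{2b}\sum_{k\sim j}Y_k\le\frac{\Xi_1e^{-\Xi_1}}{2g}\le\frac1g,
\end{equation}
which holds equally with $j$ removed. Hence
\begin{equation}\label{s3}
\E[F^{(j)}\tilde q]\ge\Bigl(1-\frac{5\delta}2\Bigr)\frac{\lambda_T}{2b}\sum_{k\sim j}\E[F^{(j)}\hat q_k]-\frac{CT}B .
\end{equation}

\emph{Step 4: restoring $j$.} Let $\mathcal T$ be the event that $\Xi\le T$ and that $1/|G_{jj}|$, $Y_j$ and $|\psi_j|/m_j$ are all at most $b^\nu$. The last three conditions fail with probability at most $Cb^{-\nu/8}$, by \eqref{sig2}, \eqref{apriori} and \eqref{rough}. On $\mathcal T$,
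\[
V\le u|I|^{1/2}\,Y_j/|G_{jj}|\le b^{-1/2+2\nu+o(1)},\qquad |\psi_j|\le b^\nu TB\,m_x .
\]
Since $\nu<1/10$, \eqref{stab} holds there.

Suppose in addition that $k\sim j$ satisfies $|G_{jk}|\le b^{-1/2}Y_k$ and $r_k\ge1/B$. Then \eqref{rank} gives
\[
\frac{|Y_k-Y_k^{(j)}|}{Y_k}\le b^{-1/2+2\nu},\qquad
\frac{|\psi_k-\psi_k^{(j)}|}{|\psi_k|}\le TB^2b^{-1/2+2\nu},\qquad
\frac{|G_{kk}-G_{kk}^{(j)}|}{|G_{kk}|}\le b^{-1+\nu}Z_k\le b^{-9\nu}.
\]
So $Y_k^{(j)}\simeq Y_k$, $r_k^{(j)}\simeq r_k$ and $\zeta_k^{(j)}=\zeta_k+o(1)$. It follows that $F^{(j)}\hat q_k\ge(1-o(1))Fq_k$.

The excluded cases contribute at most $CT/B$ to $(2b)^{-1}\sum_{k\sim j}\Theta_k$. Indeed, $Fq_k\le Y_k/B$ if $\Xi>T$ or $r_k<1/B$. By \eqref{det}, failure of the other conditions in $\mathcal T$ costs at most $Cb^{-\nu/8}/g$. Lastly, \eqref{apriori} gives
\[
\E\bigl[Y_k;\,|G_{jk}|>b^{-1/2}Y_k\bigr]\le b^{s/2}\,\E Q_{jk}\le b^{-1/3}.
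\]
Together with \eqref{s2} and \eqref{s3}, this proves \eqref{super}.

\emph{Step 5: the sites near $x$.} Let $|j-x|\le b/4$. The event
\[
\mathcal G=\{A\le e^{L/8},\ |\Sigma|\le1,\ |\ln\tilde r|\le L\}
\]
does not involve $\eta_j$. On it \eqref{J} gives $J\ge1$ for large $T$. Since $F\simeq F^{(j)}$ on $\mathcal T$,
\[
\E[F^{(j)}\tilde q]\ge e^{-L}\,\E[F^{(j)};\mathcal G]\ge\tfrac12e^{-L}\,\E[F;\mathcal G\cap\mathcal T].
\]
On $\mathcal T$ we also have
\[
\tilde r\simeq r_j=\frac{|\psi_j|}{m_j}\cdot\frac{m_j}{m_x}\cdot\frac1{|G_{jj}|}\cdot\frac1A .
\]
Each of these four factors lies in $[e^{-L/8},e^{L/8}]$, except with probability at most $e^{-cL}$. For the first two this follows from \eqref{rough} with $n=\lfloor b/2\rfloor$, because $\ln(1/g)=o(L)$. For the third we use \eqref{sig2}. For the fourth, $\E A^{1/2}\le C$ by \eqref{vec} and \eqref{apriori}. Moreover $\PP(|\Sigma|>1)\le C/T$ by \eqref{sig2}, and $F\le e^{-T}$ where $\Xi>T$. Thus $\E[F;\mathcal G\cap\mathcal T]\ge\E F-C/T$, and \eqref{s2} gives
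\begin{equation}\label{seed}
\Theta_j\ge\tfrac13e^{-L}(\E F-C/T)_+-CT/B\qquad(|j-x|\le b/4).
\end{equation}

\emph{Step 6: crossing the window.} Start from a site $j$ with $|j-x-d|\le b/8$ and iterate \eqref{super} $K$ times. All sites involved lie in $I$. As $\Theta_k\ge0$, we may keep only the walks counted in \eqref{tilt}, run to the left. They end within $b/4$ of $x$, so \eqref{seed} gives
\[
\Theta_j\ge\frac{c\,\beta_0}K\,e^{-L}(\E F-C/T)_+-\frac{CKT}B .
\]
On the other hand $q_j\le|\psi_j|/m_x$. The average of $\Theta_j$ over these $j$ is therefore at most $(C\beta/g)\,\E[F\Xi_3]\le C\beta/g$. Comparing the two bounds,
\[
\E F\le\frac CT+\frac{CKe^{-L}}g+\frac{CK^2Te^L}{\beta_0B}\le\frac{C'}T .
\]
In particular $\PP(\Xi\le3)\le C/T$.

It remains to see that $\Xi_1$ and $\Xi_2$ are rarely large. By \eqref{apriori}, $\E\Xi_1\le CKgT\le CT^{-1/2}$. By \eqref{rough}, $\ln(m_y/m_{y'})$ has $L^2$ norm at most $C\ln^2T$ for sites $y,y'$ within $4Kb$ of $x$ and with $|y-y'|\le b/2$. Cover $I$ by the windows around a chain of $O(K)$ such sites passing through $x$. This shows that both $\ln(B\Xi_2)$ and $\ln(m_x/m_{x+d})$ have $L^2$ norm at most $CK\ln^2T$. Hence $\PP(\Xi_2>1)\le CK T^{-3/4}\ln^2T$, and
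\[
\PP(m_{x+d}\le\beta m_x)\le\PP(\Xi\le3)+\PP(\Xi_1>1)+\PP(\Xi_2>1)\le CT^{-1/5}.
\]
The Cauchy-Schwarz inequality now gives
\[
\E\ln\frac{m_x}{m_{x+d}}\le\kappa_1\Bigl(\frac db+1\Bigr)+2L+CKT^{-1/10}\ln^2T=(1+o(1))\,\frac{\kappa_1d}b,
\]
where we used $\kappa_1\ge c$ and $d/b\ge cK$. By \eqref{tele}, $b/\xi(z)\le(1+o(1))\kappa(\mu)$. The convexity of $\ln h$ implies
\[
\frac{\kappa(\mu)}{\kappa(\lambda_T)}\le\frac{\ln\mu}{\ln\lambda_T}\le1+\frac{\ln(1-3\delta)}{\ln\lambda_0}.
\]
Since $\delta$ can be taken arbitrarily small, the proposition follows.
\end{proof}

We can now complete the proof of the Theorem. We apply \eqref{mono} with $\epsilon=e^{-T}$ and $T\to\infty$, which changes $u$ and $E$ only by a factor $1+o(1)$.

In case (i) take $T=\theta\ln b$, so that $\lambda_T\simeq\theta^2\lambda$. Consider first the values of $b$ for which $\ln(1/g)>\ln^2T$. Since $h(\kappa)\le e^\kappa$, we have $\kappa(\lambda)\ge\ln(1/\lambda)\simeq\ln(1/g)$. Then \eqref{crude} gives $b/\xi(E)\le(1+o(1))\kappa(\lambda)$. For the other values of $b$, Proposition \ref{p2} and the convexity of $\ln h$ give
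\[
\frac b{\xi(E)}\le(1+o(1))\Bigl(1+\frac{2\ln\theta}{\ln\lambda}\Bigr)\kappa(\lambda).
\]
Letting $\theta\to1$ and recalling \eqref{upper}, we obtain \eqref{main}.

In case (ii) fix $0<\lambda_1<1$ and take
\[
T=(\lambda_1/\lambda)^{1/2}\ln b=\bigl(\pi^4\lambda_1/16g\bigr)^{1/2}.
\]
Then $T\to\infty$ and $\lambda_T\to\lambda_1$. For large $b$ we also have $T\le\lambda_1^{1/4}\ln b$ and $\ln(1/g)\le\ln^2T$. Proposition \ref{p2} gives $\limsup b/\xi(E)\le\kappa(\lambda_1)$, and this tends to zero as $\lambda_1\to1$. The Theorem is proved. \qed

\medskip
Our result does not concern the L\'evy form of the averaged local density of states in Ref.~\cite{frahm}. It shows that the width $\alpha$ of that profile does not set the localization length below the threshold. A natural interpretation is that $\alpha$ measures random level shifts rather than a decay rate. In support of this, when $\limsup\lambda<1$, Proposition \ref{p1} gives $\E(\im G_{jj})^{1/2}\le CTe^{-T/2}$ at $e^{-T}=1/(b\ln b)$. The local density of states of a typical sample is thus $O(\ln b/b)$ at this resolution. The simulations of Ref.~\cite{frahm} used $10\le b\le100$, where $\gamma_c$ lies between $5$ and $9$. The window $1\ll\gamma<\gamma_c$ hardly exists at those sizes, although it grows almost linearly with $b$.

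To conclude, we have determined the localization length of Cauchy band matrices near the band center, for $b\to\infty$ and $bU_0\ll W$, whenever $\limsup\lambda<1$. The limiting ratio $\xi/b=1/\kappa(\lambda)$ behaves as $1/\ln(1/\lambda)$ for small $\lambda$ and diverges as $[6(1-\lambda)]^{-1/2}$ when $\lambda$ increases to one. For $\lambda\ge1$ we have proved that $\xi/b\to\infty$. The order of $\xi$ in this remaining window, $\gamma_c\le\gamma\ll b$, is open.

\end{document}
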